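# The exact worst case of the soft-min term in Gaussian-mixture PAC-Bayes bounds

Claude

*Autonomous unpublished manuscript*

## Introduction

Mukherjee, Rastogi, Roy and Yang (see also Mukherjee 2021, Chapter 6) bound the risk of a neural net using a mixture-of-Gaussians prior, centred at a cluster of $k$ nets in a cone around the initialization. In place of the KL divergence to this prior, their bound contains an upper estimate of it: a soft-min of the squared distances from the trained net to the cluster. We ask how much this replacement can lose, and which cluster loses the most.

We answer exactly, for every $k\ge2$ and every positive value of the soft-min, when the posterior is one isotropic Gaussian and the components of the prior share its variance. Over all positions and mixing weights, the divergence is smallest for an equally weighted regular simplex centred at the trained net, and for no other cluster. Such a simplex exists once the net has at least $k-1$ parameters. The same holds for the reverse KL divergence and a range of Rényi divergences.

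We deduce which cluster on the rim of a cone is the best prior, when training deflects the weights by an isotropic Gaussian vector independent of the cluster. We also deduce that the simplex maximizes the mutual information of the Gaussian channel among inputs with at most $k$ values and a given peak energy.

## Notation

Weight vectors lie in $\mathbb R^N$. A *cluster* consists of $k\ge2$ vectors $\mathrm B_1,\dots,\mathrm B_k$, not necessarily distinct, with weights $p_j>0$ summing to 1. For a trained net $\mathrm A$ and $\sigma>0$, the posterior and the prior are
$$Q=\mathcal N(\mathrm A,\sigma^2I),\qquad P=\sum_jp_j\,\mathcal N(\mathrm B_j,\sigma^2I).$$
Put $u_j=(\mathrm B_j-\mathrm A)/\sigma$ and $r_j=\|u_j\|$. The *soft-min* is
$$V=-\log\sum_jp_je^{-r_j^2/2}.$$
With $p_j=1/k$, this is the complexity term in Theorem (2) of Mukherjee et al. We assume $V>0$, since otherwise $P=Q$.

Throughout, $g,g_0,g_1,\dots$ are independent standard normal variables, with law $\mathcal N$ and density $\varphi$. The vector $\mathbf g\sim\mathcal N(0,I_N)$ is independent of them. Write $e_k=\mathbb E\max_{1\le j\le k}g_j$, so that $e_k\sim\sqrt{2\log k}$. The likelihood ratio is
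$$Z=\frac{dP}{dQ}(\mathrm A+\sigma\mathbf g)=\sum_jp_je^{\langle\mathbf g,u_j\rangle-r_j^2/2}.$$

For real $\alpha$, define $\chi_\alpha$ on $(0,\infty)$ by $\chi_\alpha(1)=\chi_\alpha'(1)=0$ and $\chi_\alpha''(z)=z^{\alpha-2}$. Put $D_\alpha=\mathbb E\chi_\alpha(Z)$. Then $D_0=\mathrm{KL}(Q\|P)$ and $D_1=\mathrm{KL}(P\|Q)$. For other $\alpha$,
$$D_\alpha=\frac{\mathbb EZ^\alpha-1}{\alpha(\alpha-1)},$$
which is an increasing function of a Rényi divergence. All of these are finite, because $Z$ is a finite positive combination of lognormal variables.

## Comparing the likelihood ratio with a sum of independent terms

Set
$$s^2=\frac{2V}{k-1},\qquad c=ks^2=2V+s^2,\qquad W=e^{sg_0-s^2/2}.$$

**Theorem (1).** *For every cluster and every $\lambda>0$,*
$$\mathbb E\,e^{-\lambda ZW}\ \ge\ \Big(\mathbb E\exp\big(-\tfrac\lambda k\,e^{\sqrt c\,g-c/2}\big)\Big)^k. \tag{1}$$
*The inequality is strict unless $r_1=\dots=r_k$.*

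The right side depends on the cluster only through $k$ and $V$. We next describe the cluster that attains it.

## Defining a "regular" cluster

Call a cluster *regular* about $\mathrm A$ if it satisfies both of these conditions.

1. $p_j=1/k$ for all $j$.
2. $\|u_j\|^2=2V$ for all $j$, and $\langle u_i,u_j\rangle=-s^2$ for all $i\ne j$.

Its members are the vertices of a regular simplex centred at $\mathrm A$, so it exists exactly when $N\ge k-1$. Write $Z_*$ and $D^*_\alpha$ for its likelihood ratio and divergences, computed in any such dimension.

For a regular cluster, the variables $\langle\mathbf g,u_j\rangle+sg_0$ are independent $\mathcal N(0,c)$. Hence the right side of (1) equals $\mathbb Ee^{-\lambda Z_*W}$. For the same reason $D_0^*=V-G_k(V)$, where
$$G_k(V)=\mathbb E\log\Big(\frac1k\sum_{j=1}^k\exp\Big(\sqrt{\tfrac{2kV}{k-1}}\;g_j\Big)\Big).$$
For example, $G_2(V)=\mathbb E\log\cosh(\sqrt{2V}g)$.

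## A sharp converse to the soft-min bound

**Theorem (2).** *Every cluster of $k$ nets with soft-min $V>0$, in any dimension, satisfies*
$$V-G_k(V)\ \le\ \mathrm{KL}(Q\|P)\ \le\ V. \tag{2}$$
*Equality holds on the left if and only if the cluster is regular about $\mathrm A$. If $N\ge k-1$, every value in this interval occurs.*

*More generally, $D_\alpha\ge D_\alpha^*$ for every real $\alpha<2$, with the same equality condition.*

## Some salient points about the (main) Theorem (2)

1. **The size of the loss.** We have $G_k(V)\ge\sqrt{2V}e_k-\log k$. For $V\ge\log k$ we also have $G_k(V)\le2\sqrt{V\log k}-\log k$. Consequently, for all $V$,
$$\sqrt{\mathrm{KL}(Q\|P)}\ \ge\ \sqrt V-\sqrt{\log k}.$$
The coefficient of $\sqrt{\log k}$ is optimal as $k\to\infty$. With $m$ samples, using the exact divergence in place of $V$ therefore lowers the square-root term of Mukherjee et al. by at most $\sqrt{\log k/(m-1)}$.

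2. **A form without priors.** Let $\pi$ be a probability vector and $(Y_1,\dots,Y_k)$ any centred Gaussian vector. Then
$$\mathbb E\log\sum_j\pi_je^{Y_j}\ \le\ G_k\Big(\log\mathbb E\sum_j\pi_je^{Y_j}\Big).$$
This is (2) with $Y_j=\langle\mathbf g,u_j\rangle$ and $p_j\propto\pi_je^{r_j^2/2}$. Thus, among Gaussian systems with $k$ states and a given annealed free energy, the simplex has the largest quenched free energy.

3. **The Gaussian channel.** Let $X$ be independent of $\mathbf g$ and take at most $k$ values, with arbitrary probabilities and $\|X\|^2\le E$. Then $I(X;X+\mathbf g)$ is at most its value for $k$ equiprobable simplex signals of energy $E$.

   To see this, repeat values if necessary so that there are $k$. Append coordinates so that every signal has energy exactly $E$, which cannot decrease the information. Then $V=E/2$ and $I=E/2-D_1$, so the case $\alpha=1$ applies.

## The best cluster on a cone

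A prior must be chosen before the trained net is known. Let $\mathrm B\ne0$ be the initialization and let $\mathrm A_0$ be a fixed positive multiple of it. Model the trained net as
$$\mathrm A=\mathrm A_0+\tau\zeta,$$
where $\tau>0$ and $\zeta$ is a standard Gaussian vector in $\mathrm B^\perp$. In high dimension, this is a net with a nearly fixed norm and deflection angle, deflected in a uniformly random direction.

The single prior $\mathcal N(\mathrm A_0,\sigma^2I)$ has expected divergence $(N-1)\tau^2/2\sigma^2$. For a fixed cluster $\mathrm B_j=\mathrm A_0+w_j$, define the *saving*
$$\mathcal S=\frac{(N-1)\tau^2}{2\sigma^2}-\mathbb E\,\mathrm{KL}(Q\|P).$$
The cluster lies *on the rim of radius $R>0$* if $w_j\perp\mathrm B$ and $\|w_j\|=R$ for all $j$. Its members then all make the angle $\arctan(R/\|\mathrm A_0\|)$ with $\mathrm B$.

**Theorem (3).** *In this model, let $N\ge k$.*

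*(a) Every cluster on the rim of radius $R$ has*
$$\mathcal S\le G_k\Big(\frac{R^2(\sigma^2+\tau^2)}{2\sigma^4}\Big)-\frac{R^2}{2\sigma^2},$$
*with equality if and only if it is regular about $\mathrm A_0$.*

*(b) Every cluster, on a rim or not, has $\mathcal S\le(\tau^2/\sigma^2)\log k$. For fixed $\tau/\sigma$ and $k\to\infty$, the regular cluster on the rim of radius $R=e_k\sqrt{\sigma^2+\tau^2}$ attains this bound up to a factor $1-o(1)$.*

So in this model a cluster saves at most a fraction $2\log k/(N-1)$ of the divergence. The radius in (b) is of order $\sqrt{\log k}$, whereas the deflection is of order $\sqrt N$.

Theorem (3) does not cover nets trained from the members of the cluster, since these depend on the cluster. Theorem (2) does cover them. We do not know whether a regular cluster of the best radius maximizes $\mathcal S$ exactly among clusters with unequal radii.

## Comparison with earlier work

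The upper bound in (2) is the variational bound of Hershey and Olsen 2007. In our setting, the lower bound of Durrieu et al. 2012 reads
$$\mathrm{KL}(Q\|P)\ge-\log\sum_jp_je^{-r_j^2/4}-\tfrac N2\log\tfrac e2,$$
so it loses a term proportional to the number of parameters. The square-root inequality in point 1 also follows from the fractional moment method used for the random energy model (Derrida 1981), but it is empty when $V\le\log k$. The lower bound in (2) is positive for every $V>0$ and is the best possible function of $k$ and $V$.

The closest work concerns the weak simplex conjecture, which says that the simplex minimizes the decoding error among equiprobable signals of equal energy (see Balakrishnan 1961). Mulgund 2026 proves this conjecture, together with the simplex mean width inequality, by comparing Gaussian maxima. We cite that preprint from memory, and no proof below depends on it. We take from it the plan of adding a common Gaussian variable, tilting, and applying a product inequality for centred log-concave functions.

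The product inequality is due to Nakamura and Tsuji 2025, following Milman 2025. Lemma (1) below is a form of it, proved by the known doubling argument, and we do not claim it as new.

For equal distances and equal weights, Theorem (1) is a short step from that method. Our main addition is to allow arbitrary distances and arbitrary weights, constrained only through the soft-min. This rests on Lemma (2). Such an extension is not automatic: under an average energy constraint, the simplex need not minimize the decoding error (Steiner 1994). The mean width inequality is the limit $V\to\infty$ of the equal-distance, equal-weight case of (2).

## Proofs

We use three classical results.

- **Šidák 1967.** If $X$ is a centred Gaussian vector, then $\mathbb P(|X_j|\le t_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le t_j)$. Integrating over level sets gives $\mathbb E\prod_jh_j(X_j)\ge\prod_j\mathbb Eh_j(X_j)$ for even functions $h_j\ge0$ that are nonincreasing on $[0,\infty)$.
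- **Prékopa 1973.** Marginals of log-concave functions are log-concave.
- **The local limit theorem** (Petrov 1975, Chapter VII). Let $\rho$ be a bounded density with mean zero and variance $v\in(0,\infty)$. Let $\rho^{(M)}$ be the density of $M^{-1/2}$ times a sum of $M$ independent samples from $\rho$. Then $\rho^{(M)}$ converges uniformly to the density of $\mathcal N(0,v)$.

### A product inequality

**Lemma (1).** *Let $X_1,\dots,X_n$ be jointly Gaussian, each with law $\mathcal N$. Their covariance may be singular. If $f_1,\dots,f_n:\mathbb R\to(0,\infty)$ are log-concave, then*
$$\mathbb E\prod_jf_j(X_j)\ \ge\ \prod_j\ \inf_{a\in\mathbb R}\mathbb E\big[f_j(g)e^{-ag}\big].$$

*Proof.* Each $f_j$ is bounded by the exponential of an affine function, so all expectations below are finite. The function $a\mapsto\mathbb E[f_j(g)e^{-ag}]$ is smooth and tends to infinity as $|a|\to\infty$. Let $I_j$ be its minimum, attained at $a_j$. Then
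$$\rho_j(x)=f_j(x)e^{-a_jx}\varphi(x)/I_j$$
is a bounded density of finite variance. The first-order condition at $a_j$ says that its mean is zero.

Define
$$Tf(y)=\mathbb E\Big[f\Big(\frac{y+g}{\sqrt2}\Big)f\Big(\frac{y-g}{\sqrt2}\Big)\Big].$$
By Prékopa's theorem, $T$ maps positive log-concave functions to positive log-concave functions.

Let $X'$ be an independent copy of $X$. Then $(X+X')/\sqrt2$ and $(X-X')/\sqrt2$ are also independent copies of $X$. For fixed $y$, the function
$$v\mapsto f_j\Big(\frac{y+v}{\sqrt2}\Big)f_j\Big(\frac{y-v}{\sqrt2}\Big)$$
is even and log-concave, hence nonincreasing on $[0,\infty)$. Conditioning on $X+X'$ and applying Šidák's inequality gives
$$\Big(\mathbb E\prod_jf_j(X_j)\Big)^2\ge\mathbb E\prod_jTf_j(X_j).$$
Iterating, with $M=2^\ell$,
$$\Big(\mathbb E\prod_jf_j(X_j)\Big)^M\ge\mathbb E\prod_jT^\ell f_j(X_j). \tag{3}$$

The identity $\varphi(y)\varphi(v)=\varphi(\frac{y+v}{\sqrt2})\varphi(\frac{y-v}{\sqrt2})$ and induction on $\ell$ give
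$$T^\ell f_j(y)\,\varphi(y)=I_j^M\,e^{\sqrt Ma_jy}\,\rho_j^{(M)}(y).$$
By the local limit theorem, there is $\varepsilon>0$ such that $T^\ell f_j\ge\varepsilon I_j^Me^{-\sqrt M|a_j|}$ on $[-1,1]$, for all $j$ and all large $\ell$. So the right side of (3) is at least
$$\varepsilon^n\;\mathbb P\big(\max_j|X_j|\le1\big)\;e^{-\sqrt M\sum_j|a_j|}\prod_jI_j^M.$$
The probability here is positive. Take $M$-th roots and let $\ell\to\infty$. ∎

### Concavity on the scale of the soft-min

**Lemma (2).** *Let $\nu$ be a probability law with mean zero and density proportional to $e^{-U}$, where $U(x)=x^2/2+a_1x+a_2e^{a_3x}$ and $a_2,a_3>0$. Define $\psi$ on $(0,1)$ by*
$$\psi\big(e^{-z^2/2}\big)=e^{-z^2/2}\int e^{zx}\,d\nu(x),\qquad z>0.$$
*Then $\psi$ is strictly concave.*

*Proof.* Put $\Lambda(z)=\log\int e^{zx}d\nu$. We first show that, for every $z$,
$$0<\Lambda''(z)<1,\qquad\Lambda'''(z)\le0. \tag{4}$$
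The second inequality is of GHS type (compare Ellis et al. 1976).

Draw a sample from the density proportional to $e^{zx-U(x)}$ and subtract its mean $\Lambda'(z)$. Call the result $Y$. Then $v:=\mathbb EY^2=\Lambda''(z)>0$ and $\mathbb EY^3=\Lambda'''(z)$.

Let $h(y)=U'(y+\Lambda'(z))-z$, which is minus the derivative of the log-density of $Y$. The function $h$ is convex, and $h(y)-y$ is strictly increasing. Integration by parts gives
$$\mathbb Eh(Y)=0,\qquad\mathbb E[Yh(Y)]=1,\qquad\mathbb E[Y^2h(Y)]=2\,\mathbb EY=0.$$
Hence $1-v=\mathrm{Cov}(Y,h(Y)-Y)>0$.

Next consider the polynomial
$$\Pi(y)=y^2-\frac{\Lambda'''(z)}{v}\,y-v.$$
It has two distinct real roots, and $\mathbb E\Pi(Y)=\mathbb E[Y\Pi(Y)]=0$. Let $h_0$ be the affine function that agrees with $h$ at the two roots. Convexity of $h$ gives $(h-h_0)\Pi\ge0$ everywhere. Therefore
$$0\le\mathbb E[h(Y)\Pi(Y)]=-\Lambda'''(z)/v,$$
which proves (4).

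Since $\nu$ has mean zero, $\Lambda'(0)=0$. By (4), for $z>0$ the ratio $\Lambda'(z)/z$ lies in $(0,1)$ and is nonincreasing. Differentiating at $q=e^{-z^2/2}$ gives
$$\psi'(q)=e^{\Lambda(z)}\Big(1-\frac{\Lambda'(z)}z\Big).$$
Both factors are positive. The first is strictly increasing in $z$ and the second is nondecreasing. As $z$ decreases with $q$, the derivative $\psi'$ is strictly decreasing. ∎

### Proof of Theorem (1)

Put
$$c_j=r_j^2+s^2,\qquad q_j=e^{-c_j/2}\in(0,1),\qquad X_j=\frac{\langle\mathbf g,u_j\rangle+sg_0}{\sqrt{c_j}}.$$
The variables $g_0,X_1,\dots,X_k$ are jointly Gaussian and standard. By the definitions of $Z$ and $V$,
$$ZW=\sum_jp_jq_je^{\sqrt{c_j}X_j},\qquad\sum_jp_jq_j=e^{-V-s^2/2}=e^{-c/2}=:q. \tag{5}$$

**The right side of (1).** Let $F(x)=\frac\lambda ke^{\sqrt cx-c/2}$ and $L=\mathbb Ee^{-F(g)}$, so that the right side is $L^k$. Let $\mu$ be the law with density $e^{-F}\varphi/L$, and let $b$ be its mean. Let $\nu$ be the translate of $\mu$ with mean zero. Lemma (2) applies to $\nu$ and provides the function $\psi$.

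Put $t=\sqrt c\,b$. Then
$$\int F\,d\mu=\frac\lambda ke^t\psi(q),\qquad\mathrm{KL}(\mu\|\mathcal N)=\mathrm{KL}(\nu\|\mathcal N)+\frac{b^2}2.$$
Since $\log L=-\int F\,d\mu-\mathrm{KL}(\mu\|\mathcal N)$, we obtain
$$k\log L=-\frac{kb^2}2-k\,\mathrm{KL}(\nu\|\mathcal N)-\lambda e^t\psi(q). \tag{6}$$

**The left side of (1).** Shift $g_0$ by $\delta=\sqrt k\,b$. This multiplies $W$ by $e^{s\delta}=e^t$ and introduces the density factor $e^{-\delta g_0-\delta^2/2}$. By (5),
$$\mathbb Ee^{-\lambda ZW}=e^{-kb^2/2}\;\mathbb E\Big[e^{-\delta g_0}\prod_jf_j(X_j)\Big],\qquad f_j(x)=\exp\big(-\lambda e^tp_jq_je^{\sqrt{c_j}x}\big).$$

All $k+1$ factors are positive and log-concave, so Lemma (1) applies. The factor $e^{-\delta g_0}$ contributes $\inf_a\mathbb Ee^{-(\delta+a)g}=1$.

For the other factors, use the Gibbs inequality $\log\mathbb Ee^{H(g)}\ge\int H\,d\nu-\mathrm{KL}(\nu\|\mathcal N)$. Because $\nu$ has mean zero, it gives, for every $a$,
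$$\log\mathbb E\big[f_j(g)e^{-ag}\big]\ge-\lambda e^tp_j\psi(q_j)-\mathrm{KL}(\nu\|\mathcal N).$$
Summing over $j$,
$$\log\mathbb Ee^{-\lambda ZW}\ge-\frac{kb^2}2-k\,\mathrm{KL}(\nu\|\mathcal N)-\lambda e^t\sum_jp_j\psi(q_j).$$

By Lemma (2) and (5), $\sum_jp_j\psi(q_j)\le\psi(q)$. This is strict unless all $q_j$ are equal, that is, unless all $r_j$ are equal. Comparing with (6) completes the proof. ∎

### Proof of Theorem (2)

**The lower bound.** Fix $\alpha<2$. Then
$$\chi_\alpha(z)=\frac1{\Gamma(2-\alpha)}\int_0^\infty\big[e^{-\lambda z}-e^{-\lambda}+\lambda e^{-\lambda}(z-1)\big]\,\lambda^{-1-\alpha}\,d\lambda.$$
Indeed, both sides vanish to first order at $z=1$ and have second derivative $z^{\alpha-2}$.

The integrand is nonnegative, and $\mathbb E[ZW]=\mathbb E[Z_*W]=1$. So Tonelli's theorem and Theorem (1) give
$$\mathbb E\chi_\alpha(ZW)-\mathbb E\chi_\alpha(Z_*W)=\frac1{\Gamma(2-\alpha)}\int_0^\infty\big(\mathbb Ee^{-\lambda ZW}-\mathbb Ee^{-\lambda Z_*W}\big)\frac{d\lambda}{\lambda^{1+\alpha}}\ \ge0. \tag{7}$$

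The variables $Z$ and $W$ are independent with mean one. The explicit forms of $\chi_\alpha$, including those at $\alpha=0$ and $\alpha=1$, therefore give
$$\mathbb E\chi_\alpha(ZW)=\mathbb E[W^\alpha]\,D_\alpha+\mathbb E\chi_\alpha(W).$$
The same identity holds for $Z_*$. Hence $D_\alpha\ge D_\alpha^*$. The case $\alpha=0$ is the left side of (2).

**Equality.** Suppose $D_\alpha=D_\alpha^*$. The integrand in (7) is continuous and nonnegative, so it vanishes for every $\lambda>0$. This has two consequences.

- By the strictness in Theorem (1), $r_j^2=2V$ for all $j$.
- $ZW$ and $Z_*W$ have the same law, so $\mathbb EZ^2=\mathbb EZ_*^2$.

Let $\Delta(x)=e^x-e^{-s^2}(1+x+s^2)$. This function is nonnegative and vanishes only at $x=-s^2$. Expanding $\mathbb EZ^2=\sum_{i,j}p_ip_je^{\langle u_i,u_j\rangle}$ gives
$$\mathbb EZ^2=e^{-s^2}\Big(1+s^2+\Big\|\sum_jp_ju_j\Big\|^2\Big)+\Delta(2V)\sum_jp_j^2+\sum_{i\ne j}p_ip_j\,\Delta(\langle u_i,u_j\rangle).$$
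For the regular cluster this equals $e^{-s^2}(1+s^2)+\Delta(2V)/k$. Since $\Delta(2V)>0$ and $\sum_jp_j^2\ge1/k$, equality forces $p_j=1/k$ for all $j$ and $\langle u_i,u_j\rangle=-s^2$ for all $i\ne j$. So the cluster is regular.

**The upper bound and the range.** The numbers $\pi_j=p_je^{V-r_j^2/2}$ sum to one, and
$$\mathrm{KL}(Q\|P)=V-\mathbb E\log\sum_j\pi_je^{\langle\mathbf g,u_j\rangle}. \tag{8}$$
By concavity of the logarithm, the expectation is at least $\mathbb E\sum_j\pi_j\langle\mathbf g,u_j\rangle=0$. It equals zero when the centres coincide.

Now let $N\ge k-1$. Keep the centres of a regular cluster, and move the weights continuously from uniform towards a point mass. The soft-min stays equal to $V$, while the divergence moves continuously from $V-G_k(V)$ towards $V$. So every intermediate value occurs. ∎

### Proof of the estimates in point 1

For $0<\eta\le1$, subadditivity of $z\mapsto z^\eta$ and Jensen's inequality give, for any jointly Gaussian $x_1,\dots,x_k$,
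$$\mathbb E\log\sum_jp_je^{x_j}\le\frac1\eta\log\sum_jp_j^\eta\,\mathbb Ee^{\eta x_j}. \tag{9}$$
Apply this to the regular cluster with $x_j=\langle\mathbf g,u_j\rangle$. It gives $G_k(V)\le\eta V+(\eta^{-1}-1)\log k$. For $V\ge\log k$, take $\eta=\sqrt{\log k/V}$. This is the stated upper bound, and it yields $V-G_k(V)\ge(\sqrt V-\sqrt{\log k})^2$.

Keeping only the largest term in the definition of $G_k$ gives $G_k(V)\ge\sqrt{2V}e_k-\log k$. At $V=v\log k$ with fixed $v\ge1$, the two bounds together give
$$V-G_k(V)=\big((\sqrt v-1)^2+o(1)\big)\log k,$$
so the coefficient of $\sqrt{\log k}$ is optimal.

Finally, $\sqrt{V+a}-\sqrt{K+a}\le\sqrt V-\sqrt K$ whenever $a\ge0$ and $0\le K\le V$. This gives the statement about the risk bound. ∎

### Proof of Theorem (3)

Put $Y=\tau\zeta+\sigma\mathbf g$, with $\mathbf g$ independent of $\zeta$. Subtracting the two expected divergences gives
$$\mathcal S=\mathbb E\log\sum_jp_je^{x_j},\qquad x_j=\frac{\langle Y,w_j\rangle-\|w_j\|^2/2}{\sigma^2}.$$

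(a) On the rim, $(\langle Y,w_j\rangle/\sigma^2)_j$ has the same law as $(\langle\mathbf g,u_j\rangle)_j$, where now $u_j=w_j\sqrt{\sigma^2+\tau^2}/\sigma^2$. These vectors have equal norms. Their soft-min is $R^2(\sigma^2+\tau^2)/2\sigma^4$, and $\pi_j=p_j$ in (8). Theorem (2) gives the bound and its equality case.

(b) Take $\eta=\sigma^2/(\sigma^2+\tau^2)$. Since $\mathrm{Var}\langle Y,w_j\rangle\le(\sigma^2+\tau^2)\|w_j\|^2$, we have $\mathbb Ee^{\eta x_j}\le1$. Also $\sum_jp_j^\eta\le k^{1-\eta}$. So (9) gives
$$\mathcal S\le(\eta^{-1}-1)\log k=\frac{\tau^2}{\sigma^2}\log k.$$
For the regular cluster with $R=e_k\sqrt{\sigma^2+\tau^2}$, part (a) and the lower bound on $G_k$ give
$$\mathcal S\ge\Big(1+\frac{\tau^2}{\sigma^2}\Big)\frac{e_k^2}2-\log k.$$
The claim follows from $e_k^2\sim2\log k$. ∎

## References

Balakrishnan, A. V. (1961). "A contribution to the sphere-packing problem of communication theory". In: *J. Math. Anal. Appl.* 3.

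Derrida, B. (1981). "Random-energy model: an exactly solvable model of disordered systems". In: *Phys. Rev. B* 24.

Durrieu, J.-L., J.-P. Thiran and F. Kelly (2012). "Lower and upper bounds for approximation of the Kullback-Leibler divergence between Gaussian mixture models". In: *ICASSP*.

Ellis, R. S., J. L. Monroe and C. M. Newman (1976). "The GHS and other correlation inequalities for a class of even ferromagnets". In: *Comm. Math. Phys.* 46.

Hershey, J. R. and P. A. Olsen (2007). "Approximating the Kullback Leibler divergence between Gaussian mixture models". In: *ICASSP*.

Milman, E. (2025). "Gaussian correlation via inverse Brascamp-Lieb". In: *arXiv preprint*.

Mukherjee, A. (2021). "A study of the mathematics of deep learning". In: *arXiv preprint arXiv:2104.14033*.

Mukherjee, A., P. Rastogi, D. Roy and J. Yang. "Improving PAC-Bayes bounds for neural nets".

Mulgund, A. (2026). "Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture". In: *arXiv preprint*.

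Nakamura, S. and H. Tsuji (2025). "The Gaussian correlation inequality for centered convex sets and the case of equality". In: *arXiv preprint*.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Prékopa, A. (1973). "On logarithmic concave measures and functions". In: *Acta Sci. Math. (Szeged)* 34.

Šidák, Z. (1967). "Rectangular confidence regions for the means of multivariate normal distributions". In: *J. Amer. Statist. Assoc.* 62.

Steiner, M. (1994). "The strong simplex conjecture is false". In: *IEEE Trans. Inform. Theory* 40.
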